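# Sharp Cutoff Time Thresholds for Configuring Randomised Local Search on OneMax

Claude

*Autonomous unpublished manuscript*

## Abstract

When a configurator compares configurations by the fitness they reach within a cutoff time $\kappa$, the parameter it returns depends on $\kappa$. We determine this dependence for ParamRLS-F tuning the neighbourhood size $k\in\{1,\dots,\phi\}$ of RLS$_k$ on OneMax. For $\phi=5$, Hall, Oliveto and Sudholt showed that the result is $k=1$ if $\kappa\ge4n$ and some $k>1$ for short cutoff times of at most $0.03n$. We treat every odd $\phi\le n^{1/3-\varepsilon}$ and every $\kappa\ge n^{1/2+\varepsilon}\sqrt\phi$. There are constants $c_1>c_3>c_5>\dots$ such that the odd value $k$ is optimal between the cutoff times $c_kn$ and $c_{k-2}n$. Outside narrow windows around these thresholds, ParamRLS-F finds exactly this value in $O(\phi)$ evaluations, even with one run per evaluation. The threshold for $k=1$ is $c_1n$, where $c_1=0.7626\ldots$ solves $e^c=1+3c/2$. For sublinear cutoff times the returned value is asymptotically $\gamma n/\kappa$ with $\gamma\approx2.58$, if the range permits. At each fixed threshold, the transition under single-run evaluations has width $\Theta(\sqrt n)$ and a Gaussian profile.

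**Keywords:** algorithm configuration, fixed-budget analysis, runtime analysis

## 1 Introduction

The parameters of search heuristics are routinely chosen by configurators such as ParamILS [13] and irace [17]. To keep tuning affordable, these tools stop each trial run at a cutoff time. A configuration that makes fast early progress may be slow later on, so the cutoff time affects the answer as well as the cost of obtaining it.

Hall, Oliveto and Sudholt [6] began the rigorous study of this effect with ParamRLS, a hillclimbing configurator. One of their scenarios is the choice of the number $k$ of bits flipped by randomised local search (RLS$_k$) on OneMax. For $k\in\{1,\dots,5\}$, they proved that the fitness-based variant ParamRLS-F returns $k=1$ for cutoff times $\kappa\ge4n$. They also proved that it avoids $k=1$ if $\kappa\le0.03n$ and $\kappa$ is well above $\sqrt n$. The first proof splits a run into 80 periods and solves the resulting recurrences numerically.

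The journal version [9] and Hall's thesis [5] develop this analysis further. To our knowledge, they retain the five parameter values and obtain better numerical ranges of linear cutoff times. (We recall $0.975n$ in place of $4n$, but have not re-checked that figure.) The same method handles thirty mutation rates of the (1+1) EA on LeadingOnes [7]. Larger ranges of $k$ on OneMax were studied experimentally in [8]. Doerr, Doerr and Yang [1] solved the related problem of finding the $k$ with the largest expected progress in a single step. A configurator has to choose one $k$ for the whole run. We know of no earlier result that locates its thresholds exactly, or that follows its choice on OneMax over a range growing with $n$.

In this paper we do both. We identify thresholds $c_1n>c_3n>c_5n>\dots$ at which the optimal parameter changes from one odd value to the next, and we show that no odd value is skipped. Our main result, Theorem 4.4, states that ParamRLS-F follows these thresholds for parameter ranges of size up to $n^{1/3-\varepsilon}$, with a number of evaluations linear in the range. In particular, it returns $k=1$ as soon as $\kappa>c_1n+n^{1/2+\varepsilon}$, and the constant $c_1=0.7626\ldots$ cannot be lowered. The theorem also identifies the returned value below this threshold, including for sublinear cutoff times, where the optimal $k$ is unbounded. We then derive the limiting distribution of the output at a threshold. Finally, for $\kappa\ge n^{2/3+2\varepsilon}$ and away from the thresholds, we prove that the predicted value beats every other value in $\{1,\dots,n\}$.

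Several of our tools are established. The polynomial approximation of the drift, and the proportionality of the drifts for $2m$ and $2m+1$ flips, are from [1]. Our potential function is that of variable drift analysis [14]. Kötzing and Witt [15] combined it with martingale tail bounds to obtain fixed-budget results, and such results were derived from hitting times in [2]. Deterministic limits with Gaussian fluctuations go back to Kurtz [16]. What we add is a representation of the drift ratios that orders all thresholds at once, together with estimates that are uniform in $k$ and $\kappa$. No proof needs a computer.

Section 2 defines the setting. Section 3 analyses RLS$_k$ and Section 4 analyses the configurator. Three longer proofs are given in the appendix.

## 2 Preliminaries

### 2.1 The Target Algorithm and the Function Class

RLS$_k$ starts from a uniformly random string in $\{0,1\}^n$. Each iteration flips $k$ distinct uniformly chosen bits and keeps the result unless it is worse. By symmetry it suffices to consider the instance $\text{OneMax}(x)=\sum_ix_i$.

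We write $S_h$ for the distance to the optimum, that is, the number of zeros, after $h$ iterations. For real $\sigma$, let $H_k(\sigma)=\min\{h:S_h\le\sigma\}$ be the corresponding hitting time of RLS$_k$. An iteration that flips $i$ zeros reduces the distance by $(2i-k)^+$, which we call its *gain*.

### 2.2 The Configurator: ParamRLS-F

Consider independent runs of RLS$_a$ and RLS$_b$, each of $\kappa$ iterations. We say that $a$ *beats* $b$ if RLS$_a$ ends with higher fitness, or with equal fitness and an earlier last improvement. An *evaluation* performs $r\ge1$ such pairs of runs and selects the value with more wins. Ties are broken uniformly at random.

ParamRLS-F [6] keeps an active value $k\in\{1,\dots,\phi\}$. With the operator $\pm\{1,2\}$, it proposes each of $k-2,k-1,k+1,k+2$ with probability $1/4$. An evaluation between $k$ and the proposal determines the next active value. Proposals outside the range are rejected, and we count them as evaluations. The active value after $T$ evaluations is returned.

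### 2.3 Conventions and Tail Bounds

Fix a constant $0<\varepsilon\le1/10$, put $\delta=\varepsilon/4$, and let $n$ be large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-n^{\Omega(1)})$. Except in Theorem 4.6, all asymptotic estimates are uniform in the parameter values and the cutoff time. We write $\Phi$ for the standard normal distribution function.

We use the Chernoff and Azuma inequalities, the additive drift theorem [11], and the following two bounds.

* **Hoeffding [12].** The number of zeros among $j$ positions sampled without replacement exceeds its mean by $\lambda$ or more with probability at most $e^{-2\lambda^2/j}$.
* **Freedman [4].** If $Y_1,\dots,Y_h\in[0,M]$ have conditional means $\mu_i\le2$ given the past, then $\Pr(|\sum_i(Y_i-\mu_i)|\ge\lambda)\le2\exp(-\lambda^2/(4Mh+M\lambda))$.

## 3 Analysis of RLS$_k$ on OneMax

At distance $xn$, the expected gain of RLS$_j$ is close to $A_j(x)$, and the time needed to reach this distance is close to $n\tau_j(x)$, where
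$$A_j(x)=\mathrm E\big[(2\,\mathrm{Bin}(j,x)-j)^+\big],\qquad \tau_j(x)=\int_x^{1/2}\frac{d\xi}{A_j(\xi)}.$$
We first compare these functions for different $j$. Section 3.3 bounds the approximation error.

### 3.1 Every Odd $k$ is Optimal for Some Cutoff Times

For odd $k$, consider independent trials with success probabilities $\frac1{k+3},\frac1{k+5},\frac1{k+7},\dots$. Let $I_k\ge1$ be the index of the first success, which is almost surely finite. For $0<x\le1/2$, put
$$y=x(1-x),\qquad V_k(x)=1\big/\,\mathrm E\big[(4y)^{I_k}\big].$$
The function $V_k$ decreases strictly from $\infty$ to $V_k(1/2)=1$. Since $I_{k+2}$ is stochastically strictly larger than $I_k$, we also have $V_{k+2}(x)>V_k(x)$ for $x<1/2$.

**Lemma 3.1.** *For every $j\ge1$, the ratio $A_j(x)/x$ is non-decreasing and at most $j$ on $(0,1]$, the ratio $A_j(x)/x^j$ is non-increasing, and $A_j(1/2)=\Theta(\sqrt j)$. For odd $k$, on $(0,1/2]$,*
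$$\frac{A_k}{A_{k-1}}=\frac k{k-1}\ \ (k\ge3),\qquad\frac{A_k}{A_{k+1}}=\frac{k+V_k}{k+1},\qquad\frac{A_k}{A_{k+2}}=\frac{k+V_k}{k+2}.\tag{1}$$

*Proof.* Let $W$ be a random walk from $0$ that steps up with probability $x$ and down otherwise. The ballot theorem [3] states that $\Pr(W_1,\dots,W_j>0\mid W_j)=W_j^+/j$. Hence
$$A_j(x)=j\Pr(W_1,\dots,W_j>0).$$
So $A_j(x)/(jx)$ is the probability of staying positive given a first step up, which is non-decreasing in $x$. The second claim holds because $A_j$ is a non-negative combination of the terms $x^i(1-x)^{j-i}$. At $x=1/2$ we have $A_j=\frac12\mathrm E|W_j|=\Theta(\sqrt j)$.

Let $C_i$ be the $i$-th Catalan number. The walk starts upwards and first returns to $0$ at time $2i+2$ with probability $C_iy^{i+1}$. For $x\le1/2$, a walk that starts upwards returns almost surely. Therefore
$$A_j=jB_{\lfloor j/2\rfloor},\qquad\text{where } B_m=\sum_{i\ge m}C_iy^{i+1}.$$
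Let $k=2m+1$. Then $\Pr(I_k=i)=C_{m+i}/(4^ikC_m)$, since both sides equal $1/(k+3)$ at $i=1$ and both have successive ratios $(k+2i)/(k+2i+3)$. It follows that
$$V_k=kC_my^{m+1}/B_{m+1}.\tag{2}$$
Thus $B_m/B_{m+1}=1+V_k/k$, and (1) follows. ∎

By the lemma, $\tau_j$ is a decreasing bijection from $(0,1/2]$ to $[0,\infty)$. Its inverse $x_j(t)$ is the predicted relative distance after $tn$ iterations. For odd $k$, define
$$f_k(t)=\int_0^t\big(V_k(x_k(u))-2\big)\,du.$$
Substituting $\xi=x_k(u)$ in the definition of $\tau_j$ and using (1) gives
$$\tau_j(x_k(t))-t=\begin{cases}t/(k-1)&\text{if }j=k-1,\\ (t+f_k(t))/(k+1)&\text{if }j=k+1,\\ f_k(t)/(k+2)&\text{if }j=k+2.\end{cases}\tag{3}$$
The derivative of $f_k$ increases strictly from $-1$ to $\infty$. So $f_k$ is strictly convex and has exactly one positive zero. **We define $c_k$ to be this zero.** By (3), for $t>0$ we have $x_k(t)<x_{k+2}(t)$ if and only if $t>c_k$.

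For example, $A_1(x)=x$ and $A_3(x)=3x^2$. This gives $x_1(t)=e^{-t}/2$, $\tau_3(x)=(1/x-2)/3$ and $f_1(t)=2e^t-2-3t$, so $c_1=0.7626\ldots$. From $A_5(x)=5x^3(2-x)$ one obtains $c_3\approx0.478$.

**Theorem 3.2.** *The thresholds satisfy $c_1>c_3>c_5>\dots$. Moreover, $\tau_j(x)\ge\tau_3(x)$ for all $j\ge2$ and $x\le x_1(c_1)$.*

*Proof.* For $x<1/2$, the inequality $V_{k+2}>V_k$ and (1) give
$$\frac{V_{k+2}-2}{A_{k+2}}>\frac{V_k-2}{A_{k+2}}=\frac{V_k-2}{A_k}+\frac{(V_k-2)^2}{(k+2)A_k}\ge\frac{V_k-2}{A_k}.$$
Integrating over $[x,1/2]$ yields
$$f_{k+2}(\tau_{k+2}(x))>f_k(\tau_k(x)).\tag{4}$$
At $x=x_k(c_k)$, both $\tau_k(x)$ and $\tau_{k+2}(x)$ equal $c_k$. Hence $f_{k+2}(c_k)>0$, which means $c_k>c_{k+2}$.

If $x\le x_1(c_1)$, then $f_1(\tau_1(x))\ge0$. Now (4) and (3) give $\tau_3(x)\le\tau_5(x)\le\dots$. For even $j$ we have $\tau_j\ge\tau_{j+1}$ by (1). ∎

Consequently, $x_j(t)$ is minimised by the least odd $k$ with $c_k\le t$. Since $c_1<1$, we also get
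$$x_k(t)\ge x_k(1)\ge x_1(1)=1/(2e)\qquad\text{for all odd }k\text{ and }t\le1.\tag{5}$$

### 3.2 The Thresholds Decay like $\gamma/k$

Let $Z$ be a standard normal variable, and put
$$\psi(v)=\mathrm E[(Z-v)^+],\qquad\Psi(v)=\int_0^v\frac{du}{2\psi(u)}.$$

**Lemma 3.3.** *The equation $v=4\psi(v)\Psi(v)$ has a unique positive solution $v^*$, and $kc_k\to\gamma:=\Psi(v^*)$. There are constants $\eta,L>0$ such that, for all odd $k$,*
$$-L(c_k-t)\le f_k(t)\le-\eta\min\{t,c_k-t\}\quad\text{for }0\le t\le c_k,$$
$$f_k(t)\ge\eta(t-c_k)\quad\text{for }t\ge c_k,\qquad\text{and}\qquad x_k(c_k/2)\le\tfrac12-\eta/\sqrt k.$$

Numerically, $v^*\approx0.95$ and $\gamma\approx2.58$.

*Proof.* Put $x=\frac12-\frac v{2\sqrt k}$ for fixed $v\ge0$, and let $k\to\infty$. The variable $(2\,\mathrm{Bin}(k,x)-k)/\sqrt k$ converges in distribution to $Z-v$ and has bounded second moment. So $A_k(x)/\sqrt k\to\psi(v)$, and likewise $A_{k+2}(x)/\sqrt k\to\psi(v)$. From (2) and $C_m\sim4^m/(\sqrt\pi\,m^{3/2})$ we obtain
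$$V_k(x)=\frac{k(k+2)C_my^{m+1}}{A_{k+2}(x)}\ \longrightarrow\ V(v):=\frac{\Phi'(v)}{\psi(v)}=\Big(\int_0^\infty ue^{-vu-u^2/2}\,du\Big)^{-1}.$$
These limits are locally uniform in $v$, because the functions are monotone and the limits are continuous. Hence $k\tau_k(x)\to\Psi(v)$. As $\Psi$ is an increasing bijection of $[0,\infty)$, we get, locally uniformly in $u$,
$$\sqrt k\,(1-2x_k(u/k))\to\Psi^{-1}(u),\qquad kf_k(u/k)\to f(u):=\int_0^u\big(V(\Psi^{-1}(s))-2\big)\,ds.$$

The function $V$ increases strictly from $1$ to $\infty$. So $f$ has a unique positive zero $\gamma$ and changes sign there, which implies $kc_k\to\gamma$. From $(v/\psi)'=\Phi'/\psi^2$ we get $f(\Psi(v))=v/(2\psi(v))-2\Psi(v)$. This identifies $\gamma$ as stated.

The quantities $-f_k(c_k/2)/c_k$, $f_k(2c_k)/c_k$ and $\sqrt k\,(1/2-x_k(c_k/2))$ are positive for every $k$ and have finite positive limits. We may therefore choose $\eta$ and $L$ so that the last claim holds, $f_k(c_k/2)\le-\eta c_k/2$ and $f_k(2c_k)\le Lc_k$. The remaining claims follow from convexity and $f_k(0)=f_k(c_k)=0$. ∎

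Close to the optimum, neighbouring values differ by a constant factor.

**Lemma 3.4.** *Let $k$ be odd. Then $\tau_k(2x^2)\ge2\tau_k(x)$ for $x\le1/2$, and $\tau_{k+1}(x)\ge\tau_{k+2}(x)\ge\frac43\tau_k(x)$ for $x\le1/32$.*

*Proof.* The map $\xi\mapsto2x\xi$ sends $[x,1/2]$ to $[2x^2,x]$, and $A_k(2x\xi)\le2xA_k(\xi)$ by Lemma 3.1. This proves the first claim.

For $\xi\le1/8$ we have $4\xi(1-\xi)\le7/16$. Since $\Pr(I_k=i)\le1/(k+3)$ for all $i$, we get $V_k(\xi)\ge\frac97(k+3)\ge k+4$. By (1), the ratio $A_k/A_{k+2}$ is therefore at least $2$ on $(0,1/8]$. It is at least $2/3$ everywhere. For $x\le1/32$, the first claim gives $\tau_k(1/8)\le\tau_k(x)/2$, and so
$$\tau_{k+2}(x)\ge\tfrac23\tau_k(1/8)+2\big(\tau_k(x)-\tau_k(1/8)\big)\ge\tfrac43\tau_k(x).$$
Finally, $\tau_{k+1}\ge\tau_{k+2}$ by (1). ∎

### 3.3 Runs Follow the Predicted Trajectories

The next lemma is proved in Appendix A.1.

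**Lemma 3.5.** *Let $k\le n^{1/3}$, of either parity, and let $n^{5\delta}k^2\le\sigma\le n/2$. Put*
$$N=n\tau_k(\sigma/n),\qquad R=n^{2\delta}\sqrt{n/k},\qquad\rho=n^{2\delta}\big(\sqrt{k/\sigma}+k^2/\sigma\big)=o(1).$$
*Then w.o.p. $|H_k(\sigma)-N|\le R+\rho N$.*

**Corollary 3.6.** *Suppose Lemma 3.5 applies to both $a$ and $b$ at the level $\sigma$, and take the larger values of $R$ and $\rho$. If $n\tau_a(\sigma/n)\le\kappa-D$ and $n\tau_b(\sigma/n)\ge\kappa+D$ for some $D\ge2(R+\rho\kappa)$, then $a$ beats $b$ w.o.p.*

*Proof.* W.o.p. we have $H_a(\sigma)\le(1+\rho)(\kappa-D)+R\le\kappa$ and $H_b(\sigma)\ge(1-\rho)(\kappa+D)-R>\kappa$. ∎

For very large neighbourhoods a cruder bound suffices.

**Lemma 3.7.** *For every $j\le n$, w.o.p. the distance of RLS$_j$ exceeds $n/2-n^{1+\delta}/\sqrt j$ throughout the first $n^2$ iterations.*

*Proof.* Let $D=n^{1+\delta}/\sqrt j\ge n^{1/2+\delta}$. W.o.p. $|S_0-n/2|\le D/2$. At a distance $s\in(n/2-D,\,n/2+D/2]$, the offspring has expected distance $n/2+(1-2j/n)(s-n/2)$. This is at least $n/2-D+2jD/n$ if $j\le n/2$, and at least $n/2-D/2$ otherwise. In both cases it is at least $n/2-D+jD/(2n)$.

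By Hoeffding's inequality, the offspring has distance at most $n/2-D$ with probability at most $\exp(-jD^2/(8n^2))=\exp(-n^{2\delta}/8)$. A union bound over the iterations completes the proof. ∎

## 4 ParamRLS-F for RLS$_k$ and OneMax

Unless stated otherwise, we assume in this section that
$$\phi\text{ is odd},\qquad3\le\phi\le n^{1/3-\varepsilon},\qquad\kappa\ge n^{1/2+\varepsilon}\sqrt\phi.\tag{6}$$
We write $t=\kappa/n$. The predicted optimum and the width of the window around a threshold are
$$k^*(\kappa)=\min\{k\text{ odd}:c_kn\le\kappa\text{ or }k=\phi\},\qquad w=n^{1/2+\varepsilon}\sqrt{k^*(\kappa)}.$$
By (6), $w=o(n/\phi)$. Put $k^-=k^*(\kappa+w)$ and $k^+=k^*(\kappa-w)$, and let $K$ be the set of odd values in $[k^-,k^+]$. Thus $K$ consists of the values that are predicted to be optimal for some cutoff time within $w$ of $\kappa$.

### 4.1 Comparisons Far from the Optimum

By (5), the following lemma applies to every odd $k\le\phi$ when $\kappa\le n$.

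**Lemma 4.1.** *Let $k\le\phi$ be odd with $x_k(t)\ge1/512$. Each of the following holds w.o.p.*

* *(a) If $k\ge3$, then $k$ beats $k-1$.*
* *(b) If $k<k^-$, then $k+2$ beats $k$.*
* *(c) If $k^+\le k<\phi$, then $k$ beats $k+2$.*
* *(d) If $k^-\le k<\phi$, then $k$ beats $k+1$.*

*Proof.* Let $j$ be the value compared with $k$, and put $d(u)=\tau_j(x_k(u))-u$. Using (3) and Lemma 3.3, we first choose $\lambda\le t/2$ with the following property. In cases (a), (c) and (d), $d(u)=\Omega(\lambda/k)$ on $[t-\lambda,t]$. In case (b), $-d(u)=\Omega(\lambda/k)$ on $[t,t+\lambda]$.

(a) Take $\lambda=t/2$.

(b) Here $c_k-t>w/n$. Take $\lambda=\min\{t,c_k-t\}/2$. Then $f_k\le-\eta\lambda$ on $[t,t+\lambda]$.

(c) Here $t-c_k\ge w/n$. Take $\lambda=(t-c_k)/2$. Then $f_k\ge\eta\lambda$ on $[t-\lambda,t]$.

(d) Here $c_k\le t+w/n$ and $w/n=o(c_k)$, so $c_k\le(1+o(1))t$. Take $\lambda=t/(4L+4)$. On $[t-\lambda,t]$ we have $u+f_k(u)\ge t-(L+1)\lambda-o(t)\ge t/2$.

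In every case,
$$\lambda=\Omega\big(n^\varepsilon(1+kt)\sqrt{k/n}\big).\tag{7}$$
To see this, observe that either $\lambda=\Omega(t)$, or $t\le2c_k$ and $\lambda\ge w/(2n)$. In the first situation, (7) follows from $t\ge n^\varepsilon\sqrt{k/n}$ and $n^\varepsilon k^{3/2}/\sqrt n\le1$. In the second situation, $kt=O(1)$. Also $k=O(k^*(\kappa))$, because either $k^*(\kappa)=\phi$ or $c_{k^*(\kappa)}\le t\le2c_k$. So (7) follows from the definition of $w$.

Let $\Gamma\le\lambda$ be a small constant multiple of $\lambda/k$, chosen so that $|d|\ge2\Gamma$ on the relevant interval. Put $\sigma=nx_k(t+\Gamma)$ in case (b), and $\sigma=nx_k(t-\Gamma)$ otherwise. The predicted time to reach $\sigma$ is at most $\kappa-n\Gamma$ for the claimed winner and at least $\kappa+n\Gamma$ for the other value.

We have $\sigma\ge n/512$. In case (b) this follows from $t+\Gamma\le c_k<1$ and (5), and otherwise from the hypothesis. As $k^3\le n$, the errors in Corollary 3.6 satisfy
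$$R+\rho\kappa=O\big(n^{2\delta}(1+kt)\sqrt{n/k}\big).$$
By (7) and $2\delta<\varepsilon$, this is $o(n\Gamma)$. The corollary applies with $D=n\Gamma$. ∎

### 4.2 Comparisons for Large Cutoff Times

If $\kappa>n$, then $k^-=k^+=1$. We place no upper bound on $\kappa$.

**Lemma 4.2.** *If $\kappa>n$ and $2\le j\le n$, then $1$ beats $j$ w.o.p.*

*Proof.* Let $\sigma=\max\{n^{2/3},nx_1(0.95t)\}$, so that $\sigma\le nx_1(c_1)<n/4$. By Lemma 3.5, w.o.p. $H_1(\sigma)\le\kappa$. By a union bound over the bits, w.o.p. $H_1(0)\le n^{5/4}$.

We claim that w.o.p. $H_j(\sigma)>\min\{\kappa,n^{5/4}\}$. For $j>n^{1/3-\varepsilon}$, this follows from Lemma 3.7. For smaller $j$, Lemma 3.5 applies at the level $\sigma$. Since $\frac23(e^{0.95t}-1)\ge1.05t$ for $t\ge1$, Theorem 3.2 gives
$$n\tau_j(\sigma/n)\ge n\tau_3(\sigma/n)\ge\min\{1.05\kappa,\ (n^{4/3}-2n)/3\},$$
which proves the claim.

If $H_j(\sigma)>\kappa$, then RLS$_1$ ends with higher fitness. Otherwise $n^{5/4}<H_j(\sigma)\le\kappa$, and RLS$_1$ finds the optimum before the last improvement of RLS$_j$. ∎

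For $k\ge3$, a very long run can stall at a positive distance, and a rare long jump can carry the competitor past it. We therefore claim only probability $1-o(1)$ for these values, which is enough for the tuner. The proof is in Appendix A.2.

**Lemma 4.3.** *If $\kappa>n$, $k$ is odd, $3\le k<\phi$ and $j\in\{k+1,k+2\}$, then $k$ beats $j$ with probability $1-o(1)$.*

### 4.3 ParamRLS-F Performance Analysis

We can now prove the main result.

**Theorem 4.4.** *Consider ParamRLS-F tuning RLS$_k$ for OneMax under assumption (6), with the operator $\pm\{1,2\}$, any initial value and any number $r\ge1$ of runs per evaluation.*

1. *The active value enters $K$ after at most $(4+o(1))\phi$ evaluations in expectation. After any $T\ge5\phi$ evaluations, the returned value lies in $K$ with probability at least $1-e^{-\Omega(T)}-\exp(-n^{\Omega(1)})$.*
2. *If $|\kappa-c_kn|>w$ for all odd $k<\phi$, then $K=\{k^*(\kappa)\}$, and $k^*(\kappa)$ beats every other value in $\{1,\dots,\phi\}$ w.o.p.*
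3. *If $k^*(\kappa)\to\infty$, then every element of $K$ is $(1+o(1))\min\{\phi,\gamma n/\kappa\}$.*

*Proof.* Suppose $a$ beats $b$ with probability $1-q$. By Markov's inequality, $a$ fails to win a strict majority of $r$ pairs of runs with probability at most $2q$. So Lemmas 4.1–4.3 carry over to evaluations, for every $r$.

*Part 1.* Define
$$G(k)=\mathrm{dist}(k,[k^-,k^+])+2\cdot\mathbf 1[k\text{ is even}].$$
Then $0\le G\le\phi$, the zeros of $G$ are the elements of $K$, and one evaluation changes $G$ by at most $3$.

The table gives an upper bound on the change in $G$ for each proposal. A letter marks an entry that assumes the outcome stated in that part of Lemma 4.1. Entries without a letter hold whichever value wins. All proposals with a negative entry are feasible.

| Active value $k$ | $k-2$ | $k-1$ | $k+1$ | $k+2$ |
|---|---|---|---|---|
| odd, $k<k^-$ | $0$ (b) | $0$ (a) | $1$ | $-2$ (b) |
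| even, $k<k^-$ | $2$ | $0$ | $-3$ (a) | $0$ |
| even, $k^-<k<k^+$ | $1$ | $-2$ (d) | $-2$ (a) | $1$ |
| odd, $k>k^+$ | $-2$ (c) | $1$ | $0$ (d) | $0$ (c) |
| even, $k>k^+$ | $0$ | $-3$ (d) | $0$ | $2$ |

If $\kappa\le n$, all marked outcomes occur w.o.p. If $\kappa>n$, only the last two rows arise, and their marked outcomes occur with probability $1-o(1)$ by Lemmas 4.2 and 4.3.

Every row sums to at most $-1$. Outside $K$, the potential therefore decreases by at least $1/4-o(1)$ in expectation. The additive drift theorem gives the expected time. By Azuma's inequality, $K$ is missed for $T\ge5\phi$ evaluations with probability $e^{-\Omega(T)}$.

Each evaluation started in $K$ ends in $K$ w.o.p. For $\kappa>n$ this is Lemma 4.2. For $\kappa\le n$, even proposals lose by (a) and (d), the proposal $k^--2$ loses by (b), and the proposal $k^++2$ loses by (c). A union bound finishes the proof for $T\le n$. For $T>n$, apply the result to the last $n$ evaluations.

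*Part 2.* The hypothesis gives $k^-=k^+$. For $\kappa>n$ the claim is Lemma 4.2. For $\kappa\le n$, take one independent run for each value. W.o.p. all the outcomes (a), (b) and (c) occur simultaneously. Beating is transitive on these runs, since it compares pairs (final distance, time of last improvement) lexicographically. By (b) and (c), $k^*(\kappa)$ beats all other odd values. By (a), every even value is beaten by an odd one.

*Part 3.* If $\kappa\le c_\phi n/2$, then $w=o(n/\phi)$ gives $K=\{\phi\}$, while $\gamma n/\kappa\ge(2-o(1))\phi$. Otherwise $w=o(\kappa)$, and the claim follows from $c_k\sim\gamma/k$. ∎

In the setting of Part 2, the order $\phi$ is best possible, since a uniformly chosen initial value has expected distance $\Omega(\phi)$ from the optimum [8].

The theorem also covers the even range $\{1,\dots,\phi-1\}$ whenever $k^+<\phi$, because no negative table entry is then a move to $\phi$.

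The hypothesis of Part 2 excludes few cutoff times. For $n^{4/5+\varepsilon}\le\kappa_0\le n$, the interval $[\kappa_0,2\kappa_0]$ meets $O(n/\kappa_0)$ windows of width $O(n^{1+\varepsilon}/\sqrt{\kappa_0})$. Together they cover an $o(1)$ fraction of it.

The following special cases sharpen the two OneMax tuning theorems of [6].

**Corollary 4.5.** *Assume (6) and $T\ge\max\{5\phi,n^\varepsilon\}$. If $\kappa>c_1n+n^{1/2+\varepsilon}$, then w.o.p. ParamRLS-F returns $k=1$. If $\kappa<c_1n-w$, then w.o.p. it returns an odd value $k\ge3$. For $\phi=5$, w.o.p. it returns $5$ if $\kappa<c_3n-w$, and $3$ if $c_3n+w<\kappa<c_1n-w$.*

Windows around the thresholds cannot be avoided with single runs. The next theorem, proved in Appendix A.3, shows that for fixed $k$ our width is correct up to the factor $n^\varepsilon$.

**Theorem 4.6.** *Fix an odd $k$ and a real $\theta$, and let $\kappa=\lfloor c_kn+\theta\sqrt n\rfloor$. Assume (6), $\phi\ge k+2$, $r=1$, $T\ge10\phi$ and $T\to\infty$. Then ParamRLS-F returns $k$ with probability $\Phi(\theta/s_k)+o(1)$ and $k+2$ with probability $1-\Phi(\theta/s_k)+o(1)$. The constant $s_k>0$ is given in (12).*

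Finally, the predicted value remains optimal when all neighbourhood sizes compete.

**Theorem 4.7.** *Let $\kappa\ge n^{2/3+2\varepsilon}$, and let $k$ be the least odd number with $c_kn\le\kappa$. Suppose that $|\kappa-c_in|>n^{1/2+\varepsilon}\sqrt k$ for all odd $i$. Then $k$ beats every other value in $\{1,\dots,n\}$ w.o.p.*

*Hence, for every $\phi$ with $k\le\phi\le n$, ParamRLS-F with uniformly random proposals finds $k$ after at most $(1+o(1))\phi$ evaluations in expectation. W.o.p. it then keeps $k$ for any polynomial number of evaluations.*

*Proof.* By Lemma 4.2 we may assume $\kappa\le n$. Let $\phi_0$ be the largest odd number not exceeding $n^{1/3-\varepsilon}$. Since $k=O(n/\kappa)=O(n^{1/3-2\varepsilon})$, Part 2 of Theorem 4.4 with range $\phi_0$ covers all competitors $j\le\phi_0$.

For $j>\phi_0$, Lemma 3.7 shows that w.o.p. RLS$_j$ ends at distance at least $n/2-O(n^{5/6+3\varepsilon/4})$. By Lemma 3.5, w.o.p. RLS$_k$ reaches the level $nx_k(c_k/2)$ within $\kappa$ iterations. By Lemma 3.3, this level is $n/2-\Omega(n^{5/6+\varepsilon})$. So $k$ beats $j$ w.o.p.

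Each evaluation proposes $k$ with probability at least $1/\phi$. The claims about the tuner follow from a waiting time argument and a union bound. ∎

## 5 Conclusions

For RLS$_k$ on OneMax, the output of ParamRLS-F is governed by one decreasing sequence of thresholds. Cutoff times just above $0.763n$ already identify $k=1$, even in a polynomially large range. As the cutoff time shrinks, the optimum passes through the odd values in order. For sublinear cutoff times, the tuner chooses $k$ so that each bit is selected for mutation about $2.58$ times per run, provided the range allows this.

Two regimes remain open. We have not analysed cutoff times below $n^{1/2+\varepsilon}\sqrt\phi$. We have also not analysed the operator $\pm\{1,2\}$ on ranges beyond $n^{1/3-\varepsilon}$. Heuristically, the final fitness values for neighbouring parameters differ by about $n/k^{3/2}$, which falls below the fluctuations of order $\sqrt n$ near $k=n^{1/3}$. Results beyond that point would seem to require estimates for comparisons that are almost fair.

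## References

[1] B. Doerr, C. Doerr and J. Yang. Optimal parameter choices via precise black-box analysis. *Theoretical Computer Science* 801:1–34, 2020.

[2] B. Doerr, T. Jansen, C. Witt and C. Zarges. A method to derive fixed budget results from expected optimisation times. *GECCO*, 2013.

[3] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. 1, 3rd edition. Wiley, 1968.

[4] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability* 3:100–118, 1975.

[5] G. T. Hall. *A Framework for the Runtime Analysis of Algorithm Configurators*. PhD thesis, University of Sheffield, 2021.

[6] G. T. Hall, P. S. Oliveto and D. Sudholt. On the impact of the cutoff time on the performance of algorithm configurators. *GECCO*, 907–915, 2019. arXiv:1904.06230.

[7] G. T. Hall, P. S. Oliveto and D. Sudholt. Analysis of the performance of algorithm configurators for search heuristics with global mutation operators. *GECCO*, 2020. arXiv:2004.04519.

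[8] G. T. Hall, P. S. Oliveto and D. Sudholt. Fast perturbative algorithm configurators. *PPSN XVI*, 2020. arXiv:2007.03336.

[9] G. T. Hall, P. S. Oliveto and D. Sudholt. On the impact of the performance metric on efficient algorithm configuration. *Artificial Intelligence* 303:103629, 2022.

[10] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[11] J. He and X. Yao. A study of drift analysis for estimating computation time of evolutionary algorithms. *Natural Computing* 3:21–35, 2004.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30, 1963.

[13] F. Hutter, H. H. Hoos, K. Leyton-Brown and T. Stützle. ParamILS: an automatic algorithm configuration framework. *Journal of Artificial Intelligence Research* 36:267–306, 2009.

[14] D. Johannsen. *Random Combinatorial Structures and Randomized Search Heuristics*. PhD thesis, Universität des Saarlandes, 2010.

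[15] T. Kötzing and C. Witt. Improved fixed-budget results via drift analysis. *PPSN XVI*, 2020. arXiv:2006.07019.

[16] T. G. Kurtz. Limit theorems for sequences of jump Markov processes approximating ordinary differential processes. *Journal of Applied Probability* 8:344–356, 1971.

[17] M. López-Ibáñez, J. Dubois-Lacoste, L. Pérez Cáceres, M. Birattari and T. Stützle. The irace package: iterated racing for automatic algorithm configuration. *Operations Research Perspectives* 3:43–58, 2016.

## A Deferred Proofs

### A.1 Proof of Lemma 3.5

Condition on a value of $S_0$ with $|S_0-n/2|\le n^{1/2+\delta}$, which holds w.o.p. Write $H=H_k(\sigma)$ and
$$g(s)=\int_s^{n/2}\frac{du}{A_k(u/n)},$$
so that $g(\sigma)=N$. By Lemma 3.1 and $kn^{\delta-1/2}=o(1)$, we have $A_k(x)=\Omega(\sqrt k)$ for $|x-1/2|\le n^{\delta-1/2}$. Hence $|g(S_0)|=O(n^\delta\sqrt{n/k})$.

**The drift.** Let $\sigma<s\le n/2+n^{1/2+\delta}$ and $x=s/n$, and put $q_i=\binom kix^i(1-x)^{k-i}$. Comparing falling factorials with powers shows that exactly $i$ zeros are flipped with probability $(1\pm O(k^2/\sigma))q_i$.

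By Lemma 3.1, $A_k(u/n)$ varies by a factor of at most $(s/(s-k))^k=1+O(k^2/\sigma)$ for $u\in[s-k,s]$. So a gain $X$ increases $g$ by $(1+O(k^2/\sigma))X/A_k(x)$. The expected increase is $1\pm O(k^2/\sigma)$.

**Large gains.** Put $\beta(x)=\max\{1-2x,k^{-1/2}\}$ and $J=\lceil n^\delta/\beta(x)\rceil$. Call a gain *large* if it exceeds $2J$. For $k/2<i\le k-J$,
$$\frac{q_{i+J}}{q_i}=\Big(\frac x{1-x}\Big)^J\prod_{l=0}^{J-1}\frac{k-i-l}{i+l+1}\le\Big(\frac x{1-x}\Big)^Je^{-J(J-1)/k},$$
because the $l$-th factor is at most $1-2l/k$. The term $(x/(1-x))^J$ is at most $e^{-J(1-2x)}$ for $x\le1/2$, and it is $O(1)$ for the remaining $x$. So the ratio is $O(e^{-n^\delta})$.

Summing over $i$ shows that a positive gain is large with conditional probability $O(e^{-n^\delta})$. Each distance is left at most once, so w.o.p. no large gain occurs up to time $H$. Large gains contribute only an $O(ke^{-n^\delta})$ fraction of the expected gain.

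**Other gains.** For $x\le1/2$, let $X'=(2\,\mathrm{Bin}(k,x)-k)^+$. Differentiating the $q_i$ gives
$$\frac{A_k'(x)}{A_k(x)}=\frac{k(1-2x)+\mathrm E[X'^2]/\mathrm E[X']}{2x(1-x)}.$$
The quotient $\mathrm E[X'^2]/\mathrm E[X']$ is the mean of $2i-k$ under the weights $(2i-k)^+\binom ki(x/(1-x))^i$. It is therefore non-decreasing in $x$, and at $x=1/2$ it equals $(k/2)/A_k(1/2)=O(\sqrt k)$. Hence $A_k'/A_k=O(k\beta(x)/x)$. Since $\beta(x)/x$ is decreasing,
$$\frac1{A_k(x)}=\frac1{A_k(1/2)}+\int_x^{1/2}\frac{A_k'(\xi)}{A_k(\xi)^2}\,d\xi=O\Big(\beta(x)\Big(1+\frac{k\tau_k(x)}x\Big)\Big).$$
For $x>1/2$ we have $1/A_k(x)=O(\beta(x))$ directly. So, at any distance above $\sigma$, a gain that is not large increases $g$ by at most some
$$M=O\big(n^\delta(1+kN/\sigma)\big),\qquad M\ge1.$$

**Concentration.** For $h\le H$, let $Y_h$ be the increase of $g$ in iteration $h$, replaced by $0$ if the gain is large. For $h>H$, let $Y_h=1$. Then $0\le Y_h\le M$, and the conditional mean of $Y_h$ is $1\pm O(k^2/\sigma)$. Put $Z_h=g(S_0)+Y_1+\dots+Y_h$. In the absence of large gains,
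$$H\le h\iff Z_h\ge N.\tag{8}$$

Let $E=R+\rho N$ and $E_0=n^{-2\delta}E$. The definitions and $\sqrt{\sigma/k}\ge n^{2\delta}$ give
$$1+kN/\sigma\le E_0\sqrt{k/\sigma},\qquad N+E\le2E_0\sqrt{\sigma/k}.$$
For $h\le N+E$, it follows that $\sqrt{Mh}+M=O(n^{\delta/2}E_0)$. Freedman's inequality with $\lambda=n^\delta(\sqrt{Mh}+M)$ shows that w.o.p.
$$|Z_h-h|\le|g(S_0)|+O(k^2/\sigma)(N+E)+O(n^{3\delta/2}E_0)=o(E).$$
Apply this at $h=\lfloor N+E\rfloor$ and, if $N\ge E$, at $h=\lfloor N-E\rfloor$. By (8), $|H-N|\le E$. ∎

### A.2 Proof of Lemma 4.3

Write $k=2m+1$, $x=x_k(0.8t)$ and $\sigma_0=\lceil n^{5\delta}(k+2)^2\rceil$. Since $k^3\le n^{1-12\delta}$,
$$k\sigma_0=o(n),\qquad\sigma_0^2/(kn)=O(n^{-2\delta}).\tag{9}$$

**Case 1: $x>1/32$.** Lemma 3.4 gives $\tau_k(1/512)\ge2\tau_k(1/32)>1.6t$. Hence $x_k(t)>1/512$, and parts (c) and (d) of Lemma 4.1 apply.

**Case 2: $\sigma_0/n\le x\le1/32$.** Here $\tau_k(x)=0.8t$, and $\tau_j(x)\ge\frac{16}{15}t$ by Lemma 3.4. Corollary 3.6 applies with $\sigma=nx$ and $D=\kappa/15$.

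**Case 3: $x<\sigma_0/n$.** Put $N_0=n\tau_k(\sigma_0/n)$. Then $N_0<0.8\kappa$, and $N_0\ge n$ by (5). By Lemmas 3.4 and 3.5, w.o.p.
$$H_k(\sigma_0)\le0.9\kappa\qquad\text{and}\qquad H_k(\sigma_0)<H_j(\sigma_0).\tag{10}$$
We regard both runs as continuing beyond the cutoff time.

*Progress of RLS$_k$.* Let $\alpha=\binom nm/\binom nk$. At a distance $s$ with $m<s\le\sigma_0$, RLS$_k$ improves with probability at least
$$p(s)=\binom s{m+1}\binom{n-s}m\Big/\binom nk=(1-o(1))\,\alpha\binom s{m+1},$$
where we used (9). For $m\le s\le\sigma_0$, the expected value of $H_k(s)-H_k(\sigma_0)$ is therefore at most
$$\mu(s):=\sum_{i=s+1}^{\sigma_0}\frac1{p(i)}=O\Big(\frac1{\alpha\binom sm}\Big).\tag{11}$$
The last step uses the telescoping sum $\sum_{i>s}\binom i{m+1}^{-1}=\frac{m+1}m\binom sm^{-1}$.

Let $\ell$ be the least integer in $[m,\sigma_0]$ with $n^\delta\mu(\ell)\le\kappa$. It exists because $\mu(\sigma_0)=0$. By Markov's inequality and (10), with probability $1-o(1)$,
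$$H_k(\ell)\le H_k(\sigma_0)+n^\delta\mu(\ell)/10\le\kappa.$$

*RLS$_j$ visits $\ell+1$ or $\ell+2$.* An improvement of RLS$_j$ must flip at least $m+2$ zeros. Flipping exactly $m+2$ zeros gives gain $1$ or $2$. At a distance $s\le2\sigma_0$ and for $i\ge m+2$, the probability of flipping $i+1$ zeros is at most $\zeta:=4\sigma_0/n=o(1)$ times that of flipping $i$ zeros. Indeed, when the latter is positive, their ratio is
$$\frac{(s-i)(j-i)}{(i+1)(n-s-j+i+1)}\le\frac{2s}n.$$
So a positive gain is at least $d\ge3$ with conditional probability at most $\zeta^{\lceil(d-2)/2\rceil}$.

To skip both $\ell+2$ and $\ell+1$, the run must leave some distance $\ell+d$, with $3\le d\le j$, by a gain of at least $d$. Each distance is left at most once, so this has probability $O(\zeta)$. The initial distance exceeds $\ell+2$ w.o.p.

*RLS$_j$ waits there for a long time.* Put $\ell'=\max\{\ell-1,m\}$. At a distance $s\le\ell+2\le\ell'+3$, the improvement probability of RLS$_j$ is at most
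$$P:=\frac1{1-\zeta}\binom{\ell'+3}{m+2}\binom n{j-m-2}\Big/\binom nj=O\Big(\frac{k\alpha}n\binom{\ell'+3}{m+2}\Big).$$
Together with (11), this gives
$$P\mu(\ell')=O\Big(\frac kn\cdot\frac{(\ell'+1)(\ell'+2)(\ell'+3)}{(m+1)(m+2)(\ell'+1-m)}\Big)=O\Big(\frac{\sigma_0^2}{kn}+\frac{k^2}n\Big)=O(n^{-2\delta}).$$
The two terms correspond to $\ell'\ge2m$ and $\ell'<2m$. Hence, with probability $1-o(1)$, RLS$_j$ spends more than $n^\delta\mu(\ell')$ iterations at distance $\ell+1$ or $\ell+2$. In that event,
$$H_j(\ell)>H_j(\sigma_0)+n^\delta\mu(\ell').$$

*The comparison.* If $\ell>m$, then $n^\delta\mu(\ell')>\kappa$ by the minimality of $\ell$. So $H_k(\ell)\le\kappa<H_j(\ell)$, and $k$ beats $j$.

If $\ell=m$, then RLS$_j$ visits distance $m+1$ or $m+2$. It cannot improve from a distance of at most $m+1$, and from $m+2$ it can only improve to $j-m-2\ge m$. So it never gets below $m$. Moreover, $H_k(m)\le\kappa$, and $H_k(m)<H_j(m)$ by (10). Thus RLS$_k$ either ends with higher fitness or wins the tie. ∎

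### A.3 Proof of Theorem 4.6

In this proof, constants may depend on $k$ and $\theta$. Let $\xi=x_k(c_k)=x_{k+2}(c_k)$. Since $f_k'(c_k)>0$, we have $V_k(\xi)>2$, and so $A_k(\xi)>A_{k+2}(\xi)$ by (1).

For $j\in\{k,k+2\}$, use the construction of Appendix A.1 for RLS$_j$ with $\sigma=n/10$. By (5) and Lemma 3.5, w.o.p. $H_j(\sigma)>\kappa$. No gain is large, since $J>j$. Before time $H_j(\sigma)$, the increments of $g(S_h)$ are bounded and have conditional mean $1+O(1/n)$. At distance $xn$, their conditional variance is $U_j(x)/A_j(x)^2+O(1/n)$, where
$$U_j(x)=\mathrm{Var}\big((2\,\mathrm{Bin}(j,x)-j)^+\big).$$

By Azuma's inequality, w.o.p. $\max_{h\le\kappa}|g(S_h)-h|=o(n)$. So $S_h/n=x_j(h/n)+o(1)$ uniformly for $h\le\kappa$. The sum of the conditional variances, divided by $n$, therefore converges in probability to $\int_\xi^{1/2}U_j/A_j^3$.

The martingale central limit theorem [10, Corollary 3.1] states, in particular, that a martingale with bounded increments whose conditional variances sum to $(v+o(1))n$ in probability is, after division by $\sqrt n$, asymptotically centred normal with variance $v$. We apply it conditionally on $S_0$. The limit does not depend on $S_0$, and $g(S_0)/\sqrt n$ is itself asymptotically centred normal with variance $1/(4A_j(1/2)^2)$. Hence $(g(S_\kappa)-\kappa)/\sqrt n$ converges in distribution to a centred normal variable $Q_j$ with variance
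$$v_j=\frac1{4A_j(1/2)^2}+\int_\xi^{1/2}\frac{U_j(x)}{A_j(x)^3}\,dx.$$

We have $S_\kappa=nx_j(g(S_\kappa)/n)$ and $x_j'(c_k)=-A_j(\xi)$. A Taylor expansion shows that $(n\xi-S_\kappa)/\sqrt n$ converges in distribution to $A_j(\xi)(\theta+Q_j)$. The two runs are independent. So an evaluation between $k$ and $k+2$ selects $k$ with probability $p=\Phi(\theta/s_k)+o(1)$, where
$$s_k=\frac{\sqrt{A_k(\xi)^2v_k+A_{k+2}(\xi)^2v_{k+2}}}{A_k(\xi)-A_{k+2}(\xi)}.\tag{12}$$

For this cutoff time, $K=\{k,k+2\}$. Consider the last $\min\{T,n\}$ evaluations. By the proof of Theorem 4.4, with probability $1-o(1)$ the active value enters $K$ during the first half of them and then remains there. Within $K$, it moves from $k+2$ to $k$ with probability $p/4$, and from $k$ to $k+2$ with probability $(1-p)/4$. This two-state chain has stationary probability $p$ at $k$ and second eigenvalue $3/4$. Since $T\to\infty$, the claim follows. ∎
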